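# Do Distributed Uniformity Testers Need Anything but Collisions?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In distributed uniformity testing, each of $k$ nodes draws $q$ samples from a distribution on $n$ elements and sends one bit to a referee. The referee applies a rule $f$ to decide whether the distribution is uniform or $\varepsilon$-far from uniform. Meir, Minzer and Oshman proved that for $k=O(n)$ every rule requires $q=\Omega(\sqrt{n/k}/\varepsilon^2)$. This is tight up to a constant for the best rule, but it gives neither that constant nor the cost of a given rule.

We determine both. Consider the game in which each node sees a single Poisson variable, with mean either $\lambda=\binom q2/n$ or $(1+\varepsilon^2)\lambda$. We prove that for every monotone rule, the optimal error of uniformity testing equals the optimal error in this game, up to an additive $O(\sqrt{kq\varepsilon^2/n})$. The lower bound holds for all rules, and the upper bound is achieved by counting collisions.

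We deduce the optimal sample complexity up to a factor $1+o(1)$ when $k\to\infty$ and $k=o(n)$. For error $1/3$ and $\varepsilon\to0$, its leading constant changes from $1.526\ldots$ to $1.218\ldots$ as $k$ passes $1/\varepsilon^4$. We also characterize the cost of requiring that every rejection be witnessed by at most $T$ nodes.

**KEYWORDS:** distributed computing, uniformity testing, decision rules, Poisson approximation

## 1 INTRODUCTION

Suppose that the nodes of a network collect samples from a common source, and want to detect whether the source deviates from its expected distribution. Each node has too few samples to decide alone. It only chooses whether to raise an alarm, and a *decision rule* combines the alarms. The rule is often dictated by the network: it may respond to any alarm, to several alarms in one neighborhood, or to a vote taken along a tree. We would like to know how many samples each choice costs.

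*Uniformity testing.* We study the task of distinguishing the uniform distribution $U$ on $[n]$ from the *$\varepsilon$-far* distributions, those with $\|\mu-U\|_1\ge\varepsilon$. A single machine needs $\Theta(\sqrt n/\varepsilon^2)$ samples [7, 17]. The oldest approach is to count *collisions*, that is, pairs of equal samples [9].

*What is known about distributed testers?* Fischer, Meir and Oshman [8] gave a tester for $k$ nodes that uses a threshold rule and $q=O(\sqrt{n/k}/\varepsilon^2)$ samples per node. The main theorem of Meir, Minzer and Oshman [15, Theorems 1.1 and 6.1] shows that, whatever the rule,
$$q=\Omega\big(\varepsilon^{-2}\min\{\sqrt{n/k},\,n/k\}\big).\tag{1}$$
This settles the order of the best rule for $k=O(n)$. Separate arguments in [15] give larger bounds for the AND rule and for small thresholds. Two questions remain:

1. Can (1) be replaced by a bound that is tight for each individual rule?
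2. What is the leading constant, and how much is lost by sending only one bit?

*Our techniques.* The proof of (1) sums the divergences contributed by the nodes, which discards all information about the rule. We instead *simulate* each node. A node is described by two numbers: its alarm probability on uniform input and its alarm probability on far input. We show that a node holding one Poisson variable can achieve essentially the same pairs, up to Hellinger distance $O(\sqrt{q\varepsilon^2/n})$. No referee can then tell the two networks apart.

The main step is to show that the collision count is an approximately sufficient statistic at this precision. As in [15], we expand a node's function in an orthogonal basis. We expand around a *non-uniform* distribution, where exchanging a heavy element with a light one gives an identity between the first two levels of the expansion.

*Contributions.* Let $\mathrm{err}_f(n,q,\varepsilon)$ be the optimal error of uniformity testing with the rule $f:\{0,1\}^k\to\{0,1\}$. Here the error is the larger of the two worst-case error probabilities.

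In the *Poisson game*, the nodes receive independent variables, either all $\mathrm{Poi}(\lambda)$ or all $\mathrm{Poi}((1+\varepsilon^2)\lambda)$. Each sends a bit, and $f$ should accept in the first case and reject in the second. Let $\mathrm{poi}_f(\lambda,\varepsilon)$ be the optimal error. Our results hold with private coins in both problems, and also with shared coins in both. Throughout, $n\ge24$ is even and $\lambda=\binom q2/n$.

**Theorem 1.1.** *For every $B\ge2$ there is a constant $K$ such that the following holds whenever $0<\varepsilon\le1-1/B$ and $1\le q\le B\sqrt n/\varepsilon^2$. For every $k$ and every rule $f$,*
$$\mathrm{err}_f(n,q,\varepsilon)\ \ge\ \mathrm{poi}_f(\lambda,\varepsilon)-K\sqrt{kq\varepsilon^2/n}.$$
*If $f$ is monotone, then also*
$$\mathrm{err}_f(n,q,\varepsilon)\ \le\ \mathrm{poi}_f(\lambda,\varepsilon)+K\sqrt{kq\varepsilon^2/n},$$
*even if each node may only compare its collision count with a randomized threshold.*

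The assumption on $q$ only excludes sample sizes at which a single node suffices. Winning the Poisson game requires $k\lambda\varepsilon^4=\Omega(1)$, so the theorem implies (1). Its error term vanishes when the total number of samples $kq$ is $o(n/\varepsilon^2)$. With shared coins this range cannot be enlarged: for $q=1$ there are no collisions, yet $O(n/\varepsilon^2)$ nodes suffice [1].

To express the theorem in terms of samples, let $\Lambda_f(\delta)=\inf\{\lambda:\mathrm{poi}_f(\lambda,\varepsilon)\le\delta\}$, which does not depend on $n$. For $k=o(\sqrt n)$ and every nonconstant monotone $f$, the sample complexity at a fixed error $\delta$ lies between $\sqrt{2n\Lambda_f(\delta+o(1))}$ and $\sqrt{2n\Lambda_f(\delta-o(1))}+2$.

For the best rule, the error term vanishes for all $k=o(n)$, and we can solve the game. Let $\Phi$ be the standard normal distribution function. For $Y\sim\mathrm{Poi}(\lambda)$, define
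$$\kappa(\lambda)=\sup_{m\in\{1,2,\dots\}}\frac{\lambda\Pr[Y=m-1]^2}{\Pr[Y\ge m]\Pr[Y<m]}.$$

**Theorem 1.2.** *Let $k\to\infty$, $k=o(n)$ and $\varepsilon\to0$. For $q=\Theta(\sqrt{n/k}/\varepsilon^2)$,*
$$\min_f\mathrm{err}_f(n,q,\varepsilon)=\Phi\Big(-\frac{\varepsilon^2}{2}\sqrt{k\lambda\,\kappa(\lambda)}\Big)+o(1).$$
*In particular, fix $\delta\in(0,1/2)$ and let $z=\Phi^{-1}(1-\delta)$. The least $q$ with which some rule achieves error $\delta$ is*
$$(1+o(1))\,\frac{\sqrt{n/k}}{\varepsilon^2}\cdot\begin{cases}2\sqrt{\pi}\,z&\text{if }k\varepsilon^4\to0,\\[2pt] 2\sqrt2\,z&\text{if }k\varepsilon^4\to\infty.\end{cases}$$

Section 6.2 also gives the answer for fixed $\varepsilon$.

Finally, Theorem 1.1 lets us study locality without choosing a particular rule. Call $f$ *$T$-local* if every rejected input has at most $T$ coordinates whose values force rejection. The AND and $T$-threshold rules of [15] are examples. So is any rule that rejects when some neighborhood of at most $T$ nodes shows a forbidden pattern.

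**Theorem 1.3.** *There is a constant $c>0$ such that the following holds. Let $\varepsilon\le1/2$, let $1\le T\le\min\{\sqrt k,\varepsilon^{-2}\}$ be an integer, and suppose $k\le cT\sqrt n$. Put $H=\ln(ek/T^2)$. The least $q$ with which some $T$-local rule achieves error $1/3$ satisfies*
$$c\,\frac{\sqrt n}{T\varepsilon^2\sqrt H}\,e^{-20T\varepsilon^2H}\ \le\ q\ \le\ \frac1c\,\frac{\sqrt n}{T\varepsilon^2\sqrt H}\,e^{-cT\varepsilon^2H}.$$

The two bounds agree up to a constant factor when $T\varepsilon^2H=O(1)$. Otherwise they also differ in the constant in the exponent. For example, when $k\le\varepsilon^{-4}$ and $k=o(n)$, witnesses of size $\sqrt k$ already achieve the unrestricted rate $\sqrt{n/k}/\varepsilon^2$.

### 1.1 Related Work

The closest works are [8, 15], discussed above. Acharya, Canonne and Tyagi [1] treat nodes that hold one sample each. Several samples per node are considered in [6] under a bound on total communication, and in [4] under local privacy.

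Vuursteen [21] obtains optimal rates for bandwidth-limited testing with large local samples, by comparison with a Gaussian model. We also use the idea of comparing experiments, which comes from Le Cam's theory [14]. Our comparison covers nodes that rarely see even one collision. The testing bounds in these distributed works hold up to constant or logarithmic factors, and none characterizes the cost of an arbitrary monotone rule.

Sharp constants have been studied for centralized testers by Huang and Meyn [11], Gupta and Price [10], and Kipnis [12, 13]. Kipnis determines the limiting minimax risk in the regime with many collisions. Such limits are not precise enough for our purpose, since one node's advantage tends to zero and approximation errors accumulate over $k$ nodes.

For two *simple* hypotheses, it is classical that nodes should threshold their likelihood ratios [20]. Our alternative is composite, and all nodes share the same unknown distribution. Theorem 1.1 reduces this problem to the simple case.

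## 2 PRELIMINARIES

*Distributed testers.* The bit $1$ denotes an alarm, and $f=1$ denotes rejection. A *test* is a function $G$ with values in $[0,1]$, giving the probability of an alarm. We write $V(G)$ for its expectation under a distribution $V$. Once any shared coins are fixed, node $j$ is described by a test $G_j:[n]^q\to[0,1]$. The network rejects $\mu$ with probability $F(\mu^q(G_1),\dots,\mu^q(G_k))$, where $F$ is the multilinear extension of $f$.

The collision count is $C(x)=\sum_{s<s'}\mathbf 1[x_s=x_{s'}]$. A *collision test* has the form $\min\{1,(C-\tau)_+\}$ for a real $\tau$. Any two collision tests are pointwise comparable.

*Distance between bits.* For $a,b\in[0,1]$, let $d(a,b)=|\arcsin\sqrt a-\arcsin\sqrt b|$.

**Fact 2.1.**

1. *For distributions $V,V'$ and a test $G$, $d(V(G),V'(G))\le2\|\sqrt V-\sqrt{V'}\|_2$.*
2. *$d(a,b)^2\le\min\{8|a-b|,\ 4(a-b)^2/(b(1-b))\}$. Hence $|a-b|\le u\sqrt{b(1-b)}+u^2$ implies $d(a,b)\le4u$.*
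3. *$|F(y)-F(y')|^2\le\sum_jd(y_j,y'_j)^2$.*

*Proof.* The number $d(a,b)$ is the angle between $(\sqrt a,\sqrt{1-a})$ and $(\sqrt b,\sqrt{1-b})$, so it is at most twice their distance. Item 1 follows by data processing. Item 2 follows from $(\sqrt a-\sqrt b)^2\le\min\{|a-b|,(a-b)^2/b\}$. For item 3, the squared total variation distance between the two product distributions is at most $1-\prod_j\cos^2d(y_j,y_j')\le\sum_jd(y_j,y_j')^2$. □

*Testing regions.* For a pair $V=(V_0,V_1)$ of distributions on a countable set, let
$$\mathcal R(V)=\{(V_0(G),V_1(G)):G\text{ a test}\},\qquad J_{i,\gamma}(V)=\sum_x\big(V_i(x)-\gamma V_{1-i}(x)\big)_+ .$$
The region $\mathcal R(V)$ is compact and convex, and it contains the diagonal. The Neyman–Pearson lemma says that its upper boundary is traced by likelihood-ratio tests. Listing the supporting lines of that boundary gives the following.

**Fact 2.2.** *A point with $0\le a\le b\le1$ lies in $\mathcal R(V)$ if and only if, for all $\gamma\ge1$,*
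$$b-\gamma a\le J_{1,\gamma}(V)\quad\text{and}\quad(1-a)-\gamma(1-b)\le J_{0,\gamma}(V).$$

*Orthogonal expansions.* We use Fourier analysis over a general product distribution, and the spectral gap of the slice.

**Fact 2.3** (see [16, §8.3]). *Let $p$ have full support, and let $G:[n]^q\to\mathbb R$ be invariant under reordering its arguments. There are unique symmetric functions $g_r:[n]^r\to\mathbb R$, with $\sum_ip(i)g_r(i,\cdot)=0$ for $r\ge1$, such that $G(x)=\sum_{S\subseteq[q]}g_{|S|}(x_S)$. The summands are orthogonal under $p^q$.*

**Fact 2.4** ([5]). *Let $A$ be a uniformly random subset of $[n]$ of size $n/2$. For every real function $h$,*
$$\mathrm{var}(h(A))\le\frac1{2n}\,\mathbb E\sum_{i\in A,\,j\notin A}\big(h(A\cup\{j\}\setminus\{i\})-h(A)\big)^2.$$

*Poisson approximation.* Write $\Delta g(c)=g(c+1)-g(c)$. We need the following bounds of Barbour and Xia.

**Fact 2.5** ([3]). *Let $m>0$, let $Y\sim\mathrm{Poi}(m)$, and let $h$ be 1-Lipschitz on the nonnegative integers. The solution $g$ of $mg(c+1)-cg(c)=h(c)-\mathbb Eh(Y)$ satisfies $|\Delta g(c)|\le2/\sqrt m$ and $|\Delta^2g(c)|\le2/m$ for all $c\ge1$.*

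*Notation.* From here through Section 6.1, we assume the hypotheses of Theorem 1.1, and implicit constants depend only on $B$. Put
$$\rho=\sqrt{q\varepsilon^2/n},\qquad\text{so that}\quad\rho^2\sqrt n\le B\quad\text{and}\quad\lambda\varepsilon^4\le B^2.$$
We may assume that $\rho$ is below a small constant, since otherwise the theorem is trivial for large $K$. The standard basis of $\mathbb R^n$ is denoted $e_1,\dots,e_n$.

## 3 THE HARD DISTRIBUTIONS

Our distributions take two values, like those of Paninski [17]. We do not pair up the elements, and we allow the numbers of heavy and light elements to differ. For $A\subset[n]$ of density $\alpha$, define
$$\nu_{A,t}(i)=\frac{1+t\psi(i)}n,\qquad\psi(i)=\begin{cases}\sqrt{(1-\alpha)/\alpha}&i\in A,\\-\sqrt{\alpha/(1-\alpha)}&i\notin A.\end{cases}$$
Call $A$ *admissible* if $1/6\le\alpha\le5/6$ and $1-\alpha\ge\varepsilon/2$. If $|A|=n/2$, then $A$ is admissible and $\nu_{A,\varepsilon}$ is $\varepsilon$-far.

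For admissible $A$ and $0\le t\le\varepsilon$, we have $t\sqrt{\alpha/(1-\alpha)}\le\sqrt{\varepsilon(2-\varepsilon)}\le\sqrt{1-B^{-2}}$. Thus $p=\nu_{A,t}$ satisfies
$$p(i)=\Theta(1/n),\qquad|p(i)-1/n|=O(\varepsilon/n),\qquad\|p\|_2^2=(1+t^2)/n.\tag2$$
In particular, $p^q(C)=(1+t^2)\lambda$.

For collision tests, this family contains the worst case. The majorization argument below is from [7, 18]. We add a step that keeps $\alpha$ away from $0$ and $1$ at no loss.

**Claim 3.1.** *For every $\varepsilon$-far $\mu$ there is an admissible $A$ such that $\mu^q(\phi)\ge\nu_{A,\varepsilon}^q(\phi)$ for every collision test $\phi$.*

*Proof.* Regard $\phi$ as a nondecreasing function of $C$. The derivative of $\mu^q(\phi)$ in the direction $e_i-e_j$ is
$$q\,\mathbb E[\phi(C'+N_i)-\phi(C'+N_j)],$$
where $C'$ and $N$ are the collision count and histogram of $q-1$ samples. Pair each sample sequence with the one obtained by exchanging $i$ and $j$. If $\mu(i)\ge\mu(j)$, the member with $N_i\ge N_j$ is at least as likely, so the derivative is nonnegative. Hence $\mu^q(\phi)$ is Schur-convex. It cannot increase when we average $\mu$ within a set or mix it with $U$.

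Sort $\mu$ in decreasing order, and let $h(m)=\sum_{i\le m}(\mu(i)-1/n)$. This function is concave and vanishes at $0$ and $n$. At a maximizer $m_0$,
$$\varepsilon/2\le h(m_0)\le1-m_0/n.$$
Let $m$ be the point of $[\lfloor n/5\rfloor,\,n-\lfloor n/5\rfloor]$ closest to $m_0$, and put $A=[m]$. This set is admissible, because $\lfloor n/5\rfloor\ge n/6$ and either $m\le m_0$ or $\alpha\le1/5$.

Averaging $\mu$ within $A$ and within its complement gives $\nu_{A,t}$ with $t=h(m)/\sqrt{\alpha(1-\alpha)}$. There are three cases:

- If $m=m_0$, then $h(m)\ge\varepsilon/2$.
- If $m>m_0$, then $\alpha\le1/5$, and concavity gives $h(m)\ge(1-\alpha)\varepsilon/2$.
- If $m<m_0$, then $\alpha\ge4/5$, and concavity gives $h(m)\ge\alpha\varepsilon/2$.

In each case $t\ge\varepsilon$, so mixing with $U$ yields $\nu_{A,\varepsilon}$. □

## 4 VIEWING A NODE AS A POINT IN THE PLANE

Fix an admissible $A$, and let $P_t$ be the average of $\nu_{A',t}^q$ over all sets $A'$ of size $|A|$. Note that $P_0=U^q$. We represent a node with test $G$ by the point $(P_0(G),P_\varepsilon(G))$.

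### 4.1 The Main Lemmas

In the actual network all nodes face the same set $A$, whereas this representation averages over $A$ separately for each node. The first lemma shows that the difference is small. It plays the role of the term $q\varepsilon^2/n$ in [15, Lemma 4.2].

**Lemma 4.1.** *Let $A$ be a uniformly random set of size $n/2$. For every test $G$,*
$$\mathbb E_A\big[d(\nu_{A,\varepsilon}^q(G),P_\varepsilon(G))^2\big]=O(\rho^2).$$

The second lemma identifies the achievable points. Let $\Pi=(\mathrm{Poi}(\lambda),\mathrm{Poi}((1+\varepsilon^2)\lambda))$. Its likelihood ratio is $\ell(c)=e^{-\lambda\varepsilon^2}(1+\varepsilon^2)^c$.

**Lemma 4.2.** *There is a constant $K_1$ such that, for every admissible $A$, some pair $Q=(Q_0,Q_1)$ of distributions on $[n]^q$ has the following properties.*

1. *The ratio $Q_1/Q_0$ is an increasing function of $C$.*
2. *For every test $G$, both $d(Q_0(G),P_0(G))$ and $d(Q_1(G),P_\varepsilon(G))$ are at most $K_1\rho$.*
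3. *Every point of $\mathcal R(Q)$ is within $d$-distance $K_1\rho$, in each coordinate, of a point of $\mathcal R(\Pi)$, and conversely.*

We prove these lemmas in Section 5 and derive the theorems in Section 6.

## 5 PROVING THE LEMMAS

### 5.1 Proof of Lemma 4.1

Fix $A$, and put $p=\nu_{A,\varepsilon}$ and $b(A)=p^q(G)$. For $i\in A$ and $j\notin A$, let $p+v_{ij}$ be obtained from $p$ by exchanging the masses of $i$ and $j$. Let $W_{ij}=(p+v_{ij})^q/p^q$. The exchange changes $b(A)$ by $\mathrm{cov}_{p^q}(G,W_{ij})$. Moreover,
$$\mathrm{cov}_{p^q}(W_{ij},W_{i'j'})=\Big(1+\sum_x\frac{v_{ij}(x)v_{i'j'}(x)}{p(x)}\Big)^q-1.$$
This is zero for disjoint pairs. By (2), it is $O(\rho^2)$ for identical pairs.

By Bessel's inequality, the squared changes along any perfect matching between $A$ and its complement sum to at most
$$O(\rho^2)\,\mathrm{var}_{p^q}(G)\le O(\rho^2)\,b(A)(1-b(A)).$$
The pairs $(i,j)$ split into $n/2$ such matchings. Writing $\bar b=\mathbb Eb(A)=P_\varepsilon(G)$, Fact 2.4 and concavity give $\mathrm{var}(b(A))\le O(\rho^2)\,\bar b(1-\bar b)$. If $\bar b\in\{0,1\}$, then $b(A)$ is constant. Otherwise Fact 2.1(2) completes the proof. □

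### 5.2 Two Properties of the Collision Count

Call $G$ *invariant* if it is unchanged by reordering the samples and by relabeling $[n]$. We first show that the response of such a function to non-uniformity is governed by its covariance with $C$.

**Proposition 5.1.** *Let $A$ be admissible, $0<t\le\varepsilon$, and $p=\nu_{A,t}$. Let $G:[n]^q\to\mathbb R$ be invariant, with variance $\sigma^2$ under $p^q$. Then*
$$\frac{d}{dt}\nu_{A,t}^q(G)=\frac{2t}{1+t^2}\,\mathrm{cov}_{p^q}(G,C)+O(\sigma\rho/\varepsilon).$$

*Proof.* Expand $G$ as in Fact 2.3, and set $\Gamma_r=\binom qrg_r$, with $\Gamma_r=0$ for $r>q$. We also regard $\Gamma_r$ as a multilinear form $\Gamma_r[v_1,\dots,v_r]$ on $\mathbb R^n$. For any $v$ whose coordinates sum to zero,
$$(p+v)^q(G)=\sum_{r\ge0}\Gamma_r[v,\dots,v].\tag3$$
Orthogonality gives $\|\Gamma_r\|_{L^2(p^r)}^2\le\sigma^2q^r/r!$ for $r\ge1$.

*Bounding the coefficients.* By uniqueness of the expansion, $\Gamma_r$ is unchanged by permutations of $[n]$ that preserve $A$. Under these permutations every tuple has an orbit of size at least $n/6$, and every pair of distinct elements has an orbit of size $\Omega(n^2)$. Each $r$-tuple has probability at least $(c_0/n)^r$, for a constant $c_0>0$. Therefore
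$$\|\Gamma_r\|_\infty\le\sigma\sqrt{\frac6n\cdot\frac{(qn/c_0)^r}{r!}},\qquad|\Gamma_2(x,y)|=O(\sigma q)\quad(x\ne y).\tag4$$

Fix $i\in A$ and $j\notin A$, and define
$$\beta=p(i)-p(j)=\frac t{n\sqrt{\alpha(1-\alpha)}},\qquad v=\beta(e_j-e_i),\qquad\mathcal E=\sigma q(1+\rho\sqrt n).$$
Since $\|v\|_1\sqrt{qn}=O(\rho)$, (4) implies, for every $w$ with $\|w\|_1\le2$,
$$\sum_{r\ge3}r^2\big|\Gamma_r[w,w,v,\dots,v]\big|\le O(\sigma q\sqrt n)\sum_{r\ge3}\frac{r^2\,O(\rho)^{r-2}}{\sqrt{r!}}=O(\mathcal E).\tag5$$

*Exchanging two elements.* The distribution $p+v$ is a relabeling of $p$, so $(p+v)^q(G)=p^q(G)$. Substituting into (3), and using (4) and (5), we obtain
$$\Gamma_1(i)-\Gamma_1(j)=\beta\big(\Gamma_2(i,i)+\Gamma_2(j,j)+O(\mathcal E)\big).\tag6$$

Next choose $l\notin\{i,j\}$, and put $w_i=e_i-e_l$ and $w_j=e_j-e_l$. For small $s$, the distribution $p+v+sw_j$ is a relabeling of $p+sw_i$. Comparing the coefficients of $s^2$ in (3) gives
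$$\Gamma_2[w_i,w_i]=\sum_{r\ge2}\binom r2\Gamma_r[w_j,w_j,v,\dots,v].$$
The term $\Gamma_2(l,l)$ cancels, and (4) and (5) leave $\Gamma_2(j,j)=\Gamma_2(i,i)+O(\mathcal E)$. So, writing $\omega=\Gamma_2(i,i)$, every diagonal entry of $\Gamma_2$ is $\omega+O(\mathcal E)$.

*Comparing the two sides.* By (3) and (6),
$$\frac d{dt}\nu_{A,t}^q(G)=\Gamma_1[\psi/n]=\sqrt{\alpha(1-\alpha)}\,\big(\Gamma_1(i)-\Gamma_1(j)\big)=\frac{2t}n\big(\omega+O(\mathcal E)\big).\tag7$$
Only the terms of the expansion with $S\subseteq\{1,2\}$ can correlate with $\mathbf 1[x_1=x_2]$. Summing over pairs of samples,
$$\mathrm{cov}_{p^q}(G,C)=\sum_xp(x)^2\big((q-1)\Gamma_1(x)+\Gamma_2(x,x)\big).$$
As $\sum_xp(x)\Gamma_1(x)=0$, the first-level contribution is
$$(q-1)\sum_xp(x)\big(p(x)-1/n\big)\Gamma_1(x)=O\big(q\cdot(\varepsilon/n)\cdot\sigma\sqrt q\big)=O(\mathcal E/n).$$
Thus the covariance equals $\frac{1+t^2}n(\omega+O(\mathcal E))$. Together with (7), this proves the proposition, since
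$$t\mathcal E/n\le(\sigma/\varepsilon)(\rho^2+\rho^3\sqrt n)=O(\sigma\rho/\varepsilon).\qquad\square$$

The second property is a Poisson approximation. We use the size-bias form of Stein's method [2], expanded to second order so that it remains accurate for large $\lambda$.

**Proposition 5.2.** *Let $A$ be admissible, $0\le t\le\varepsilon$, $p=\nu_{A,t}$, and $Y\sim\mathrm{Poi}(m)$ with $m=(1+t^2)\lambda$. For every 1-Lipschitz $h$,*
$$|p^q(h(C))-\mathbb Eh(Y)|=O(q/n).$$

*Proof.* The case $q=1$ is trivial. Otherwise take $g$ from Fact 2.5 and put $u(c)=mg(c+1)$. Then $|\Delta u|\le2\sqrt m$ and $|\Delta^2u|\le2$.

Let $X_1,\dots,X_q$ be the samples, and let $C'$ and $N$ be the collision count and histogram of $X_3,\dots,X_q$. Let $W$ be independent of the samples, with law $w(i)=p(i)^2/\|p\|_2^2$. This is the law of $X_1$ given $X_1=X_2$. Since $\mathbb E[Cg(C)]=m\,\mathbb E[g(C)\mid X_1=X_2]$, we have
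$$\mathbb Eh(C)-\mathbb Eh(Y)=\mathbb E\big[u(C'+r+y_1)-u(C'+r+y_2)\big],\tag8$$
where
$$r=\lfloor2q/n\rfloor,\qquad y_1=N_{X_1}+N_{X_2}+\mathbf 1[X_1=X_2]-r,\qquad y_2=2N_W-r.$$

By (2), $\mathbb E(N_i-q/n)^2=O(q/n+q^2\varepsilon^2/n^2)=O(q/n)$ for every $i$. Also $(2q/n-r)^2\le2q/n$ and $\Pr[X_1=X_2]=O(1/n)$. It follows that $\mathbb Ey_1^2+\mathbb Ey_2^2=O(q/n)$.

For integers $c,c+y\ge0$, we have $|u(c+y)-u(c)-y\Delta u(c)|\le2y^2$. Hence (8) equals $\mathbb E[Z\,\Delta u(C'+r)]+O(q/n)$, where
$$Z=\mathbb E[y_1-y_2\mid X_3,\dots,X_q]=\|p\|_2^2+2\sum_{s\ge3}(p-w)(X_s).$$
The summands are independent and have magnitude $O(\varepsilon/n)$. Each has mean $\sum_i(p(i)-1/n)(p(i)-w(i))=O(\varepsilon^2/n)$. Therefore
$$\mathbb E|Z|=O\big((1+q\varepsilon^2+\varepsilon\sqrt q)/n\big)=O(1/\sqrt n).$$
Multiplying by $|\Delta u|=O(q/\sqrt n)$ finishes the proof. □

### 5.3 Proof of Lemma 4.2

*Constructing $Q$.* Define $L_t=e^{-\lambda t^2}(1+t^2)^C$ and $L=L_\varepsilon=\ell(C)$. Consider the invariant function
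$$R_t=\partial_t\ln\frac{P_t}{L_t}=\frac{\partial_tP_t}{P_t}-\frac{2t}{1+t^2}\big(C-(1+t^2)\lambda\big).$$
Invariant functions have the same joint law under $P_t$ and $\nu_{A,t}^q$. So Proposition 5.1 gives $|P_t(GR_t)|\le O(\rho/\varepsilon)\|G\|_{L^2(P_t)}$ for every invariant $G$. For each fixed $t$, take $G=R_t$ to get
$$\|R_t\|_{L^2(P_t)}=O(\rho/\varepsilon).$$

The function $\ln L_t$ is concave in $t^2$. Hence $L_t\ge M:=\min\{1,L\}$ for all $t\in[0,\varepsilon]$, and
$$\Big\|\partial_t\sqrt{MP_t/L_t}\Big\|_2=\frac12\Big\|R_t\sqrt{MP_t/L_t}\Big\|_2\le\frac12\|R_t\|_{L^2(P_t)}.$$
Integrating over $t$,
$$\big\|\sqrt{MP_\varepsilon/L}-\sqrt{MP_0}\big\|_2=O(\rho).\tag9$$

Define two positive measures by
$$(\tilde Q_0,\tilde Q_1)=\begin{cases}(P_0,\ LP_0)&\text{where }L\le1,\\(P_\varepsilon/L,\ P_\varepsilon)&\text{where }L>1.\end{cases}$$
The square of the left side of (9) is exactly
$$\big\|\sqrt{\tilde Q_0}-\sqrt{P_0}\big\|_2^2+\big\|\sqrt{\tilde Q_1}-\sqrt{P_\varepsilon}\big\|_2^2 .$$
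In particular, the total mass $Z_i$ of $\tilde Q_i$ is $1+O(\rho)$. Set $Q_i=\tilde Q_i/Z_i$. Property 1 holds because $\tilde Q_1/\tilde Q_0=L$. Normalizing moves each square root by $O(\rho)$, so property 2 follows from Fact 2.1(1).

*Comparing the supporting lines.* For $\gamma\ge1$, the construction gives
$$J_{1,\gamma}(\tilde Q)=P_\varepsilon\big((1-\gamma/\ell(C))_+\big),\qquad J_{0,\gamma}(\tilde Q)=P_0\big((1-\gamma\ell(C))_+\big).$$
Both integrands are $\varepsilon^2$-Lipschitz in $C$, since $\ln\ell$ is $\varepsilon^2$-Lipschitz and $y\mapsto(1-e^y)_+$ is 1-Lipschitz. By Proposition 5.2, uniformly in $\gamma$,
$$J_{i,\gamma}(\tilde Q)=J_{i,\gamma}(\Pi)+O(\rho^2).$$
As $J_{1,1}(\Pi)=J_{0,1}(\Pi)$, we get $Z_1-Z_0=J_{1,1}(\tilde Q)-J_{0,1}(\tilde Q)=O(\rho^2)$. Thus $\|Q_i-\tilde Q_i/Z_{1-i}\|_1=O(\rho^2)$, which yields
$$J_{i,\gamma}(Q)=J_{i,\gamma}(\tilde Q)/Z_{1-i}+O(\rho^2).$$
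So there is $\xi=O(\rho)$ such that, for $(V,V')$ equal to either $(Q,\Pi)$ or $(\Pi,Q)$,
$$J_{i,\gamma}(V)\le(1+\xi)J_{i,\gamma}(V')+\xi^2\qquad(i\in\{0,1\},\ \gamma\ge1).\tag{10}$$

*Comparing the regions.* Let $(a,b)\in\mathcal R(V)$. Complementing the test if necessary, assume $a\le b$. Put $b_1=(b+\xi a)/(1+\xi)$, so that $(a,b_1)$ is a mixture of $(a,b)$ and $(a,a)$. The left sides in Fact 2.2 are nonpositive at $(a,a)$. By (10), the point $(a,b_1)$ therefore violates the inequalities for $V'$ by at most $\xi^2$.

If $b_1-a>2\xi^2$, let $(a',b')=(a+\xi^2,b_1-\xi^2)$. Otherwise let $a'=b'=(a+b_1)/2$. In both cases $(a',b')\in\mathcal R(V')$, and
$$|a-a'|\le\xi^2,\qquad|b-b'|\le\xi(b_1-a)+\xi^2,\qquad b_1-a\le\min\{b-a,\ b'-a'+2\xi^2\}.$$

One of the points $(a,b)$, $(a',b')$ lies in $\mathcal R(\Pi)$; call it $(a^*,b^*)$. We have $\chi^2(\Pi_0\|\Pi_1)=e^{\lambda\varepsilon^4/(1+\varepsilon^2)}-1=O(1)$, so Cauchy–Schwarz gives $b^*-a^*=O(\sqrt{b^*(1-b^*)})$. Consequently
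$$|b-b'|=O\big(\rho\sqrt{b^*(1-b^*)}+\rho^2\big).$$
Fact 2.1(2) now shows that $d(a,a')$ and $d(b,b')$ are $O(\rho)$. This is property 3. □

## 6 APPLYING THE LEMMAS

### 6.1 Arbitrary Decision Rules

*Proof of Theorem 1.1.* We transform strategies with the shared coins fixed. If there are shared coins, we then average the resulting inequalities over them.

*Lower bound.* Consider tests $G_1,\dots,G_k$, and let $A$ be a uniformly random set of size $n/2$. Put $a_j=U^q(G_j)$ and $b_j(A)=\nu_{A,\varepsilon}^q(G_j)$. By Lemmas 4.1 and 4.2, there are points $(a'_j,b'_j)\in\mathcal R(\Pi)$, not depending on $A$, with
$$d(a_j,a_j')=O(\rho),\qquad\mathbb E_A\,d(b_j(A),b_j')^2=O(\rho^2).$$
These points define a strategy for the Poisson game. By Fact 2.1(3) and Jensen's inequality,
$$|F(a)-F(a')|=O(\rho\sqrt k),\qquad|\mathbb E_AF(b(A))-F(b')|=O(\rho\sqrt k).$$
Every $\nu_{A,\varepsilon}$ here is $\varepsilon$-far. So the error of the Poisson strategy exceeds that of the tester by at most $O(\rho\sqrt k)$.

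*Upper bound.* Let $f$ be monotone, and take a Poisson strategy with points $(a_j,b_j)$. Let $a_j^+$ be the largest number within $d$-distance $2K_1\rho$ of $a_j$. Let $b_j^-$ be the smallest number within that distance of $b_j$. Node $j$ uses the collision test $\phi_j$ with $U^q(\phi_j)=a_j^+$.

Let $\mu$ be $\varepsilon$-far. Take $A$ from Claim 3.1 and the corresponding $Q$ from Lemma 4.2. Choose $(a',b')\in\mathcal R(Q)$ within $K_1\rho$ of $(a_j,b_j)$. By property 1 and the Neyman–Pearson lemma, some collision test $\phi'$ has $Q_0(\phi')=a'$ and $Q_1(\phi')\ge b'$. Property 2 then gives
$$U^q(\phi')\le a_j^+,\qquad\nu_{A,\varepsilon}^q(\phi')=P_\varepsilon(\phi')\ge b_j^-.$$
Collision tests are comparable and $U^q$ has full support, so the first inequality implies $\phi'\le\phi_j$. Hence $\mu^q(\phi_j)\ge b_j^-$.

The network therefore rejects $U$ with probability $F(a^+)\le F(a)+O(\rho\sqrt k)$. By monotonicity, it rejects $\mu$ with probability at least $F(b^-)\ge F(b)-O(\rho\sqrt k)$. □

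### 6.2 The Optimal Constant

We first describe the function $\kappa$.

**Claim 6.1.** *The supremum of the squared correlation between $Y\sim\mathrm{Poi}(\lambda)$ and a randomized bit computed from $Y$ is $\kappa(\lambda)$. Moreover, $\kappa(\lambda)\to1$ as $\lambda\to0$, $\kappa(\lambda)\to2/\pi$ as $\lambda\to\infty$, and $\inf_{\lambda>0}\kappa(\lambda)>0$.*

*Proof.* Since $\mathrm{cov}(\mathbf 1[Y\ge m],Y)=\lambda\Pr[Y=m-1]$, a threshold bit of mean $a$ has covariance at most $\sqrt{\lambda\kappa(\lambda)a(1-a)}$ with $Y$, and $\kappa(\lambda)$ is the best constant here. By concavity in $a$, the bound extends to randomized thresholds. These maximize the covariance among all bits of mean $a$. Complementing the bit handles negative covariance.

Taking $m=1$ gives $\lambda/(e^\lambda-1)\le\kappa(\lambda)\le1$. As $\lambda\to\infty$, the variable $(Y-\lambda)/\sqrt\lambda$ can be coupled with a standard normal at $L^2$-distance $o(1)$. This changes the correlation with any bit by $o(1)$, so
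$$\kappa(\lambda)\to\sup_x\frac{e^{-x^2}/(2\pi)}{\Phi(x)(1-\Phi(x))}=\frac2\pi.$$
For the last equality, comparing the Gaussian measures of a centered square and its circumscribed disc gives $(2\Phi(x)-1)^2\le1-e^{-x^2}$, with equality at $x=0$. The bound on the infimum follows from these two estimates. □

*Proof of Theorem 1.2.* The error term in Theorem 1.1 is $O((k/n)^{1/4})=o(1)$. It suffices to solve the Poisson game and to attain its optimum with a monotone rule. All expectations below are under $\mathrm{Poi}(\lambda)$.

Put $\theta=\lambda\varepsilon^4=\Theta(1/k)$ and $\ell=\ell(Y)$. For $r\le4$,
$$\mathbb E\ell^r=\exp\big(\lambda((1+\varepsilon^2)^r-1-r\varepsilon^2)\big)=1+\tbinom r2\theta+o(\theta).$$
Also $\mathrm{cov}(\ell,Y)=\lambda\varepsilon^2$. Expanding the powers, we find
$$\mathbb E(\ell-1)^4=o(\theta),\qquad\mathbb E\big(\ell-1-\varepsilon^2(Y-\lambda)\big)^2=e^\theta-1-\theta=O(\theta^2).\tag{11}$$

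Let $I_j$ be the bit of node $j$, and let $\zeta_j=\mathbb E[\ell(Y_j)-1\mid I_j]$. The likelihood ratio of all the messages is $\mathcal L=\prod_j(1+\zeta_j)$. The $\zeta_j$ are independent and centered. By (11), uniformly over strategies,
$$\sum_j\mathbb E\zeta_j^4=o(1),\qquad v:=\sum_j\mathbb E\zeta_j^2=\theta\sum_j\mathrm{corr}(I_j,Y_j)^2+o(1)\le k\theta\kappa(\lambda)+o(1).\tag{12}$$
Here a constant bit has correlation zero.

Pass to any subsequence on which $v\to v_0$. By (12), $\sum_j\zeta_j$ converges in law to $N(0,v_0)$, while $\sum_j\zeta_j^2\to v_0$ and $\max_j|\zeta_j|\to0$ in probability. Hence $\ln\mathcal L$ converges in law to $N(-v_0/2,v_0)$. For any rule, the sum of the two error probabilities is at least
$$\mathbb E\min\{1,\mathcal L\}\to2\Phi(-\sqrt{v_0}/2).$$
With (12), this proves the lower bound. It is a uniform bound on the sum of the errors, so it also holds with shared coins.

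Conversely, let all nodes use the same threshold, with squared correlation $\kappa(\lambda)-o(1)$. Then $v=k\theta\kappa(\lambda)+o(1)=\Theta(1)$. Reject when $\mathcal L>1$. This rule is a threshold on the number of alarms, so it is monotone. Its errors are $\Pr[\mathcal L>1]$ and $\mathbb E[\mathcal L\,\mathbf 1_{\mathcal L\le1}]$, and both equal $\Phi(-\sqrt v/2)+o(1)$.

Finally, $q\sim x\sqrt{n/k}/\varepsilon^2$ gives $\lambda\sim x^2/(2k\varepsilon^4)$ and error $\Phi(-x\sqrt{\kappa(\lambda)/8})+o(1)$. The two constants follow from Claim 6.1, because the optimal error is nonincreasing in $q$. □

*Remark (fixed $\varepsilon$).* Let $\varepsilon<1$ be fixed, $k\to\infty$, $k=o(n)$ and $q=\Theta(\sqrt{n/k})$. Then $\min_f\mathrm{err}_f$ is, up to $o(1)$, the optimal error of testing one observation from $\mathrm{Poi}(k\lambda)$ against $\mathrm{Poi}((1+\varepsilon^2)k\lambda)$. Indeed, $\sum_jY_j$ is sufficient in the Poisson game. It equals $\sum_j\mathbf 1[Y_j\ge1]$ except with probability $O(k\lambda^2)=o(1)$. One node can be set aside to randomize the referee's threshold, at a further cost of $O(\lambda)=o(1)$.

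### 6.3 Rules with Small Witnesses

We prove Theorem 1.3 by analyzing the Poisson game. In this section $\lambda$ is a free parameter, $u=T\varepsilon^2H$, and implicit constants are absolute.

**Proposition 6.2.** *If $f$ is $T$-local and $\lambda\le e^{-40u}/(1600\,T^2\varepsilon^4H)$, then $\mathrm{poi}_f(\lambda,\varepsilon)\ge7/16$.*

*Proof.* For every $y\in[0,1]^k$,
$$\sum_jy_j(1-y_j)|\partial_jF(y)|\le T,\qquad\sum_j\sqrt{y_j(1-y_j)}\,|\partial_jF(y)|\le\sqrt k/2.\tag{13}$$
In the first sum, the $j$th term is at most the probability that $j$ is pivotal and $f$ rejects. Every pivotal coordinate of a rejected input belongs to its witness, which gives the bound. The second bound follows from Cauchy–Schwarz and the level-one inequality $\sum_jy_j(1-y_j)(\partial_jF)^2\le\mathrm{var}(f)\le1/4$.

Fix a strategy. For $m\in[\lambda,(1+\varepsilon^2)\lambda]$, let $y_j(m)$ be the mean of the bit $I_j$ on input $Y\sim\mathrm{Poi}(m)$. Then $my_j'(m)=\mathbb E[(I_j-y_j)(Y-m)]$.

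Put $M=1/(20T\varepsilon^2)$ and $s=2H/M=40u$. The hypothesis says that $\lambda s^2e^s\le H$. For $x\ge M$ we have $x^2\le M^2e^{s(x-M)}$. Also $\mathbb Ee^{s|Y-m|}\le2\exp(ms^2e^s/2)\le2e^H$. Thus
$$\mathbb E\big[(Y-m)^2\,\mathbf 1_{|Y-m|>M}\big]\le2M^2e^{-H}\le M^2T^2/k.$$
Splitting according to whether $|Y-m|\le M$, and using Cauchy–Schwarz on the tail,
$$|my_j'(m)|\le2My_j(1-y_j)+\frac{MT}{\sqrt k}\sqrt{y_j(1-y_j)}.$$
By (13), $|m\frac d{dm}F(y(m))|\le\frac52MT=1/(8\varepsilon^2)$. Integrating over $m$, the rejection probabilities in the two cases differ by at most $1/8$. This remains true after averaging over shared coins. □

For the upper bound we combine local amplification, as in [8], with a random DNF of the kind introduced by Talagrand [19].

**Proposition 6.3.** *There is a monotone $T$-local rule with a private-coin strategy of error at most $1/4$ in the Poisson game, for some $\lambda=O\big(e^{-\Omega(u)}/(T^2\varepsilon^4H)\big)$.*

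*Proof.* *The nodes.* For $0<m\le\varepsilon^{-4}$, let $\pi(x)=\Pr[\mathrm{Poi}(x)>m]$. Then $\pi(m)=\Theta(\min\{1,m\})$. By Stirling's formula,
$$\pi'(x)=\Pr[\mathrm{Poi}(x)=\lfloor m\rfloor]=\Omega(1/\max\{1,\sqrt m\})\qquad(m\le x\le m+\sqrt m).$$
So there is a constant $c_1\in(0,1/e)$ with
$$\pi(m)\ge c_1\min\{1,m\},\qquad\frac{\pi((1+\varepsilon^2)m)}{\pi(m)}\ge1+c_1\varepsilon^2\max\{1,\sqrt m\}.$$
With $\lambda=rm$, a node splits its variable at random into $r$ independent Poisson variables, and raises an alarm if all of them exceed $m$. Its two alarm probabilities $a,b$ satisfy
$$a\ge(c_1\min\{1,m\})^r,\qquad b/a\ge1+c_1r\varepsilon^2\max\{1,\sqrt m\}.$$

Let $D$ be a large constant. Put $r_0=\lceil D/(c_1T\varepsilon^2)\rceil=\Theta(1/(T\varepsilon^2))$ and $r_1=\lceil H/\ln(1/c_1)\rceil=\Theta(H)$.

- If $r_0<r_1$, take $r=r_0$ and $m=e^{-H/r}/c_1\le1$. Then $\lambda=O\big(ue^{-\Omega(u)}/(T^2\varepsilon^4H)\big)$.
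- If $r_0\ge r_1$, then $u=O(1)$. Take $r=r_1$ and $m=(r_0/r_1)^2\ge1$, so that $\lambda=O(1/(T^2\varepsilon^4H))$. If this $m$ exceeds $\varepsilon^{-4}$, then $TH=O(1)$, and a single node with $\lambda=O(\varepsilon^{-4})$ already proves the proposition.

In both cases $\lambda$ is as required, and
$$a\ge c_1e^{-H}=c_1T^2/(ek),\qquad b\ge(1+D/T)a.$$

*The rule.* Let $y$ be the fraction of nodes that raise an alarm. Put $y_0=(1+\sqrt D/T)a$ and $y_1=(1+D/(2T))a$. By Chebyshev's inequality, $y\le y_0$ in the first case of the game and $y\ge y_1$ in the second, each except with probability $O(1/D)$. Bernoulli's inequality gives $(y_1/y_0)^T=\Omega(\sqrt D)$.

Let $f$ be the OR of $N=\lceil3/y_1^T\rceil$ terms, each the AND of $T$ independently and uniformly chosen coordinates. Given the alarms, $f$ accepts with probability $(1-y^T)^N$. The expected sum of the two errors is therefore at most
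$$4(y_0/y_1)^T+e^{-3}+O(1/D)\le1/4$$
for large $D$. Some fixed choice of $f$ achieves this bound. □

*Proof of Theorem 1.3.* For $q=O(\sqrt n/(T\varepsilon^2))$, Theorem 1.1 applies with an absolute constant $B$. Its error term is $O\big(\sqrt{k/(T\sqrt n)}\big)$, which is at most $1/12$ when $c$ is small. The lower bound now follows from Proposition 6.2, since $7/16-1/12>1/3$.

For the upper bound, take $\lambda$ from Proposition 6.3 and let $q=\lceil\sqrt{2n\lambda}\rceil+1$. Then $\binom q2/n\ge\lambda$, and a larger mean only helps in the Poisson game, because nodes can thin their variables. Winning the game requires $k\lambda=\Omega(1)$, and our hypotheses imply $k\le n$. Hence $q=O(\sqrt{n\lambda})$. By Theorem 1.1, the resulting tester has error at most $1/4+1/12=1/3$. □
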